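\documentclass[12pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage}
\usepackage{float}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Optimal Constant in Waring's Theorem\\ for Base-$b$ Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A base-$b$ $k$'th power is an integer whose base-$b$ expansion is a block of digits written $k$ times.
For all integers $b, k \geq 2$, we prove that every sufficiently large multiple of the greatest common divisor of these numbers is a sum of at most $b^{k-1}+k$ of them, and that no smaller number of summands suffices.
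We also prove that every integer $N \geq 2^{27}$ is a sum of at most nine binary cubes.
Together with a computation of Kane, Sanna, and Shallit, this settles their nine cubes conjecture.
\end{abstract}

\section{Introduction}

Throughout, $b \geq 2$ and $k \geq 2$ are fixed integers.
For $m \geq 1$ put
\begin{equation*}
c(m) := 1 + b^m + b^{2m} + \cdots + b^{(k-1)m} = \frac{b^{km}-1}{b^m-1} .
\end{equation*}
A \emph{base-$b$ $k$'th power} of \emph{block length} $m$ is a number $a \, c(m)$, where $a$ is an integer with $b^{m-1} \leq a < b^m$.
Its base-$b$ expansion consists of $k$ copies of the expansion of $a$.
For instance, $365 = 5 \cdot 73$ is a binary cube, since it is written $101\,101\,101$ in base $2$.
When $b$ and $k$ are understood, we call these numbers simply \emph{powers}.

Kane, Sanna, and Shallit \cite[Theorem~1]{KSS} showed that
\begin{equation}
\gcd\big(c(1), c(2), c(3), \ldots\big) = E, \quad \text{where} \quad E := \gcd\left(k, \frac{b^k-1}{b-1}\right),
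\label{gcd}
\end{equation}
and that $E$ is also the greatest common divisor of the powers.
Let $G_b(k)$ be the least $s$ such that every sufficiently large multiple of $E$ is a sum of at most $s$ powers.
This is the analogue of the function $G(k)$ in Waring's problem.

Madhusudan, Nowotka, Rajasekaran, and Shallit \cite{MNRS} proved that $G_2(2) = 4$, using a machine computation with automata.
The main theorem of \cite{KSS} is that $G_b(k)$ is always finite, with the estimate $G_2(k) = 2^{O(k^3)}$ in the journal version.
Its authors asked for better bounds, and conjectured that every integer greater than $147615$ is a sum of at most nine binary cubes.
Their proof depends on an estimate for the inverse of the Vandermonde matrix $[b^{ij}]_{0 \leq i,j < k}$, and this led Sanna, Shallit, and Zhang \cite{SSZ} to study the largest entry of that inverse in detail.
As far as we know, $G_2(2)$ is the only value of $G_b(k)$ that has been determined.

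Here we find all the values, describe the number of summands that a typical integer needs, and prove the conjecture on cubes.

\begin{theorem}
For all $b, k \geq 2$ we have
$$ G_b(k) = b^{k-1} + k . $$
More precisely:
\begin{enumerate}[(a)]
\item Every multiple $N \geq b^{4k^4}$ of $E$ is a sum of at most $b^{k-1}+k$ powers.
\item The multiples of $E$ that are not sums of at most $b^{k-1}+k-1$ powers have positive lower density.
\end{enumerate}
\label{thm1}
\end{theorem}

\begin{theorem}
Let $w$ be an integer with $2 \leq w \leq b^{k-1}$, and put $\delta := E/\big(b^{k-1}(k-1)!\big)$.
For all sufficiently large $n$, every multiple $N$ of $E$ with
$$ (w-1) b^{kn} < N \leq w b^{kn} $$
is a sum of at most $w+k$ powers.
As $n \to \infty$, the proportion of these $N$ that are not sums of fewer powers is at least $(1 - k b^{-k})(1-\delta) - o(1)$.
\label{thm2}
\end{theorem}

\begin{theorem}
Every integer $N \geq 2^{27}$ is a sum of at most nine binary cubes.
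\label{thm3}
\end{theorem}

By Theorem~\ref{thm2}, for large $n$ the least number of summands of a multiple $N$ of $E$ in $(b^{kn}, b^{kn+k-1}]$ is exactly $\lceil N/b^{kn} \rceil + k$, apart from a proportion of $N$ that is exponentially small in $k$.
Theorem~\ref{thm3} begins where the computation reported in \cite{KSS} ends; see Corollary~\ref{cor:nine}.

From \cite{KSS} we take the idea of using $[b^{ij}]$ to pass from $1, b^m, \ldots, b^{(k-1)m}$ to $c(m), \ldots, c(m+k-1)$.
The entries of the inverse matrix are bounded, but their denominators are large, and in \cite{KSS} many summands are spent on correcting the resulting fractions.
We show that one summand is enough for this purpose, provided that its block length lies well below $m$.
Such a block length gives a full set of short integer relations among the numbers $c(\ell)$ in use (Proposition~\ref{prop:key}).
Rounding with respect to these relations then shows that $k$ powers of block length less than $n$ reach every admissible residue class modulo $c(n)$.

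\section{Preliminaries}

We first note that $k$ consecutive block lengths already give the correct greatest common divisor.

\begin{lemma}
For every $m \geq 1$ we have $\gcd\big(c(m), c(m+1), \ldots, c(m+k-1)\big) = E$.
\label{lem:gcd}
\end{lemma}

\begin{proof}
Let $d$ be the left-hand side.
It is coprime to $b$, because $c(m) \equiv 1 \pmod b$.
The sequence $c$ satisfies the linear recurrence with characteristic polynomial $\prod_{0 \leq i < k} (Z - b^i)$.
This polynomial is monic, has integer coefficients, and has constant term coprime to $d$.
Running the recurrence forwards and backwards modulo $d$, we see that $d \mid c(\ell)$ for all $\ell \geq 1$.
Now apply \eqref{gcd}.
\end{proof}

Next comes the change of basis.
The estimate in its proof is of the kind found in \cite{Gautschi, KSS, SSZ}.
Put
$$ D := \prod_{0 \leq h \leq k-2} (b^{k-1} - b^h), \quad \text{so that} \quad 1 \leq D < b^{(k-1)^2} . $$

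\begin{lemma}
There is an injective linear map $P \mapsto (u_0, \ldots, u_{k-1})$, from the real polynomials of degree less than $k$ to $\mathbb{R}^k$, such that
\begin{equation}
D \cdot P(b^m) = \sum_{0 \leq j < k} u_j \, c(m+j) \quad \text{for all $m \geq 1$}.
\label{change}
\end{equation}
If the coefficients of $P$ are integers of absolute value at most $T$, then the $u_j$ are integers of absolute value at most $20DT$.
\label{lem:vand}
\end{lemma}

\begin{proof}
Let $[\gamma_{i,j}]_{0 \leq i,j < k}$ be the inverse of $[b^{ij}]_{0 \leq i,j < k}$.
Since $c(m+j) = \sum_l b^{jl} b^{lm}$, we have $b^{im} = \sum_j \gamma_{i,j} \, c(m+j)$ for $0 \leq i < k$.
For $P = \sum_i p_i X^i$ define $u_j := D \sum_i p_i \gamma_{i,j}$.
This map is linear and injective, and satisfies \eqref{change}.
It remains to show that $D \gamma_{i,j} \in \mathbb{Z}$ and $\sum_i |\gamma_{i,j}| \leq 20$.

Lagrange interpolation gives
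\begin{equation}
\sum_{0 \leq i < k} \gamma_{i,j} X^i = \prod_{\substack{0 \leq h < k \\ h \neq j}} \frac{X - b^h}{b^j - b^h} .
\label{lagrange}
\end{equation}
Write $F_t := \prod_{1 \leq s \leq t} (b^s - 1)$ and $e_j := \sum_{h \neq j} \min(h,j)$.
The denominator in \eqref{lagrange} is $\pm b^{e_j} F_j F_{k-1-j}$, while $D = b^{e_{k-1}} F_{k-1}$.
Now $e_j \leq e_{k-1}$, and $F_{k-1}/(F_j F_{k-1-j})$ is an integer, being a Gaussian binomial coefficient.
Hence $D\gamma_{i,j} \in \mathbb{Z}$.

The coefficients in \eqref{lagrange} alternate in sign, so setting $X = -1$ gives
\begin{equation*}
\sum_{0 \leq i < k} |\gamma_{i,j}| = \prod_{\substack{0 \leq h < k \\ h \neq j}} \frac{1 + b^{-h}}{|b^{j-h} - 1|}
\leq \prod_{h \geq 0} (1 + 2^{-h}) \prod_{t \geq 1} \frac{1}{1 - 2^{-t}} .
\end{equation*}
The first product on the right is at most $3 e^{1/2} < 5$.
The second is at most $4$, since $\prod_{t \geq 2} (1-2^{-t}) \geq 1 - \sum_{t \geq 2} 2^{-t} = 1/2$.
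\end{proof}

All our upper bounds will come from the following notion.

\begin{definition}
An integer $n$ is \emph{$r$-good} if there are block lengths
$$ n - 1 = \ell_1 > \ell_2 > \cdots > \ell_r \geq 1 \quad \text{with} \quad \gcd\big(c(n), c(\ell_1), \ldots, c(\ell_r)\big) = E, $$
and $r$ linearly independent vectors $(v_{s,0}, v_{s,1}, \ldots, v_{s,r}) \in \mathbb{Z}^{r+1}$, $0 \leq s < r$, such that
\begin{equation}
v_{s,0} \, c(n) + v_{s,1} \, c(\ell_1) + \cdots + v_{s,r} \, c(\ell_r) = 0 \quad \text{for $0 \leq s < r$}
\label{relation}
\end{equation}
and
\begin{equation}
\sum_{0 \leq s < r} |v_{s,j}| \leq \frac{b^{\ell_j}}{2} \quad \text{for $1 \leq j \leq r$}.
\label{short}
\end{equation}
\end{definition}

The next lemma is the standard rounding procedure for lattices (see, e.g., \cite{Babai}).

\begin{lemma}
Let $n$ be $r$-good, with block lengths $\ell_1, \ldots, \ell_r$.
For $1 \leq j \leq r$ let $I_j$ be a finite set of at least $b^{\ell_j}/2$ consecutive integers.
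Then for every multiple $N$ of $E$ there are $a_j \in I_j$ with
$$ N \equiv a_1 c(\ell_1) + \cdots + a_r c(\ell_r) \pmod{c(n)} . $$
\label{lem:round}
\end{lemma}

\begin{proof}
By the condition on the greatest common divisor, the congruence has a solution $\mathbf{z} \in \mathbb{Z}^r$.
Put $\mathbf{v}_s := (v_{s,1}, \ldots, v_{s,r})$.
By \eqref{relation}, the omitted coordinate $v_{s,0}$ is a fixed linear function of $\mathbf{v}_s$.
So the $\mathbf{v}_s$ are linearly independent, and form a basis of $\mathbb{R}^r$.

Let $\mu_j$ be the midpoint of $I_j$, and write $(\mu_1, \ldots, \mu_r) = \mathbf{z} + \sum_s \lambda_s \mathbf{v}_s$ with $\lambda_s$ real.
Let $q_s$ be an integer nearest to $\lambda_s$, and put $(a_1, \ldots, a_r) := \mathbf{z} + \sum_s q_s \mathbf{v}_s$.
This is again a solution of the congruence, by \eqref{relation}.
Moreover, \eqref{short} gives $|a_j - \mu_j| \leq b^{\ell_j}/4 \leq |I_j|/2$.
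Every integer outside $I_j$ is at distance at least $(|I_j|+1)/2$ from $\mu_j$, so $a_j \in I_j$.
\end{proof}

We can now represent all the multiples of $E$ in a long interval.

\begin{lemma}
Let $n \geq 4$ be $r$-good, and let $w \geq 1$ be an integer.
Then every multiple $N$ of $E$ with
$$ \tfrac{9}{10} b^{kn} \leq N \leq w (b^{kn} - 1) + b^{k(n-1)-1} $$
is a sum of at most $w + r$ powers.
In particular, this holds if $\frac{9}{10} b^{kn} \leq N \leq w b^{kn}$ and $w \leq b^{k(n-1)-1}$.
\label{lem:interval}
\end{lemma}

\begin{proof}
There are $(b-1) b^{\ell-1} \geq b^\ell/2$ integers in $[b^{\ell-1}, b^\ell)$.
So Lemma~\ref{lem:round} gives $N = A \, c(n) + R$, where $A \in \mathbb{Z}$ and $R$ is a sum of $r$ powers of distinct block lengths, the largest being $n-1$.
A power of block length $\ell$ has exactly $k\ell$ digits, and so
$$ b^{k(n-1)-1} \leq R < \sum_{1 \leq \ell < n} b^{k\ell} < \frac{b^{kn}}{b^k - 1} \leq \frac{b^{kn}}{3} . $$
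Hence $\frac{17}{30} b^{kn} < A \, c(n) \leq w(b^{kn}-1)$.
Dividing by $c(n)$ and using $b^n \geq 16$, we get
$$ b^{n-1} \leq \tfrac{17}{30} (b^n - 1) < A \leq w (b^n - 1) . $$

The sums of exactly $t$ integers from $[b^{n-1}, b^n - 1]$ are the integers in $[t b^{n-1}, t(b^n-1)]$.
For $t \geq 1$, no integer is missed between this interval and the next, because
$$ t(b^n - 1) + 1 - (t+1) b^{n-1} = (t-1)(b^n - b^{n-1} - 1) + (b^n - 2b^{n-1}) \geq 0 . $$
Therefore $A \, c(n)$ is a sum of at most $w$ powers of block length $n$ (compare \cite[Lemma~7]{KSS}).
\end{proof}

Our last lemma supplies the lower bounds.
Let $\delta$ be as in Theorem~\ref{thm2}.
If $k = 2$, then $\delta = 1/b$ for even $b$ and $\delta = 2/b$ for odd $b$.
If $k \geq 3$, then $\delta \leq k/(2^{k-1}(k-1)!) \leq 3/8$.
Thus, in all cases,
\begin{equation}
\delta \leq \tfrac{2}{3} \quad \text{and} \quad k b^{-k} \leq \tfrac12 .
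\label{delta}
\end{equation}

\begin{lemma}
Let $w$ be an integer with $2 \leq w \leq b^{k-1}$.
Among the multiples $N$ of $E$ with
\begin{equation}
(w - 1 + k b^{-k}) \, b^{kn} < N \leq w b^{kn},
\label{window}
\end{equation}
the proportion that are sums of at most $w+k-1$ powers is at most $\delta + o(1)$ as $n \to \infty$.
\label{lem:lower}
\end{lemma}

\begin{proof}
Suppose $N$ satisfies \eqref{window} and is a sum of at most $w+k-1$ powers.
Every summand has block length at most $n$, since $N \leq b^{k(n+1)-1} < b^n c(n+1)$.
Let $t$ be the number of summands of block length $n$.
If $t \leq w-1$, then
$$ N \leq t \, b^{kn} + (w+k-1-t) \, b^{k(n-1)} \leq (w-1) \, b^{kn} + k \, b^{k(n-1)}, $$
contrary to \eqref{window}.
So $t \geq w$, and $N$ is congruent modulo $c(n)$ to a sum of at most $k-1$ powers of block length less than $n$.

There are $b^{n-1} - 1$ such powers.
Hence $N$ lies in one of at most
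$$ \binom{b^{n-1} + k - 2}{k-1} = (1+o(1)) \, \frac{c(n)}{b^{k-1} (k-1)!} $$
residue classes modulo $c(n)$.
Let $L$ be the length of the interval \eqref{window}.
Then $L/c(n) \to \infty$, and each class has at most $L/c(n) + 1$ elements in the interval.
So there are at most $(\delta + o(1)) L/E$ possibilities for $N$.
\end{proof}

\section{Proof of Theorem~\ref{thm1}}

The main step is the construction of short relations.
Put
$$ J := k^2 + 5 \quad \text{and} \quad n_0 := (k+1)J + k - 1 = k^3 + k^2 + 6k + 4 . $$

\begin{proposition}
Every integer $n \geq n_0$ is $k$-good.
\label{prop:key}
\end{proposition}

\begin{proof}
Let $m := n - k + 1$, $x := b^m$, and $B := b^J$.
Since $m \geq (k+1)J$, the number $x$ is a multiple of $B^{k+1}$.
Since $5k \leq 4^k$, we also have
\begin{equation}
80 k D \leq 2^{2k+4} \, b^{(k-1)^2} \leq B .
\label{bigB}
\end{equation}
We use the $k$ block lengths
$$ (\ell_1, \ldots, \ell_k) := (n-1, \, n-2, \, \ldots, \, m, \, m-J) . $$
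The condition on the greatest common divisor holds by Lemma~\ref{lem:gcd} and \eqref{gcd}.

For $0 \leq s < k$ we have $B^s c(m-J) = \sum_{0 \leq l < k} B^{s-l} x^l$.
In each term with $l > s$ we move one factor $x$ into the coefficient.
That is, we define
\begin{equation*}
P_s(X) := \sum_{0 \leq l \leq s} B^{s-l} X^l + \sum_{s < l < k} \frac{x}{B^{l-s}} \, X^{l-1},
\end{equation*}
so that
\begin{equation}
P_s(x) = B^s c(m-J) .
\label{value}
\end{equation}
The polynomial $P_s$ has degree less than $k$.
Its coefficients are nonnegative integers, and each is at most $B^{k-1} + x/B \leq 2x/B$.

We claim that $P_0, \ldots, P_{k-1}$ are linearly independent.
Indeed,
$$ P_{s+1}(X) - B P_s(X) = X^s (X - x) \quad \text{for $0 \leq s \leq k-2$}. $$
These $k-1$ polynomials are linearly independent and vanish at $x$, whereas $P_0(x) \neq 0$.
So the span of the $P_s$ has dimension $k$, as claimed.

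Let $(u_{s,0}, \ldots, u_{s,k-1}) \in \mathbb{Z}^k$ be the vector that Lemma~\ref{lem:vand} assigns to $P_s$.
These $k$ vectors are linearly independent, and \eqref{change} and \eqref{value} give
$$ \sum_{0 \leq j < k} u_{s,j} \, c(m+j) - D B^s \, c(m-J) = 0 . $$
Thus the vectors $(u_{s,k-1}, \ldots, u_{s,0}, -DB^s)$, for $0 \leq s < k$, are linearly independent and satisfy \eqref{relation}.
Finally, Lemma~\ref{lem:vand} and \eqref{bigB} yield
\begin{align*}
\sum_{0 \leq s < k} |u_{s,j}| &\leq \frac{40 k D x}{B} \leq \frac{x}{2} \leq \frac{b^{m+j}}{2} \quad \text{for $0 \leq j < k$}, \\
\sum_{0 \leq s < k} D B^s &\leq k D B^{k-1} \leq \frac{B^k}{2} \leq \frac{b^{m-J}}{2} .
\end{align*}
This is \eqref{short}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
(a) Let $N \geq b^{4k^4}$ be a multiple of $E$, and choose $n$ with
$$ \tfrac{9}{10} b^{kn} \leq N < \tfrac{9}{10} b^{k(n+1)} . $$
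Since $k(n_0+2) = k^4 + k^3 + 6k^2 + 6k \leq 4k^4$, we have $n \geq n_0 + 2$.
By Proposition~\ref{prop:key}, both $n$ and $n-2$ are $k$-good.

If $N \leq b^{k-1}(b^{kn} - 1) + b^{k(n-1)-1}$, then Lemma~\ref{lem:interval} with $w = b^{k-1}$ finishes the proof.
So assume the contrary.
Writing $H := b^{k(n-2)}$, we then have
\begin{equation}
N > b^{k(n+1)-1} - b^{k-1} + 2H .
\label{gap}
\end{equation}
We will subtract one power of block length $n+1$ and be left with a number close to $H$.

Put $C := c(n+1)$.
As $n \geq 3k+4$, we have
\begin{equation}
C < 2 b^{(k-1)(n+1)} = 2 b^{3k-1-n} H \leq H/16 .
\label{smallC}
\end{equation}
Also $b^{k-1} < C$, and
$$ b^n C = b^{k(n+1)-1} + b^n \sum_{0 \leq i \leq k-2} b^{i(n+1)} < b^{k(n+1)-1} + C . $$
Combining these inequalities with \eqref{gap}, we get $N - b^n C > 2H - 2C > H$.
Therefore
$$ a := \left\lfloor \frac{N - \frac{9}{10}H}{C} \right\rfloor $$
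satisfies $a \geq b^n$.
It also satisfies $a < b^{n+1}$, because $aC \leq N < b^{k(n+1)} < b^{n+1} C$.
So $aC$ is a power.

The number $N - aC$ is a multiple of $E$, and \eqref{smallC} shows that $\frac{9}{10} H \leq N - aC \leq H$.
By Lemma~\ref{lem:interval}, applied to $n-2$ with $w = 1$, it is a sum of at most $k+1$ powers.
Hence $N$ is a sum of at most $k+2 \leq b^{k-1} + k$ powers.

\medskip

(b) Apply Lemma~\ref{lem:lower} with $w = b^{k-1}$.
By \eqref{delta}, at least $(1-o(1)) \, b^{kn}/(6E)$ multiples of $E$ in $[1, b^{k(n+1)-1}]$ are not sums of at most $b^{k-1}+k-1$ powers.
For large $Y$, choose $n$ with $b^{k(n+1)-1} \leq Y < b^{k(n+2)-1}$.
The number of such multiples up to $Y$ is then at least $(1-o(1)) \, Y/(6E \, b^{2k-1})$.
\end{proof}

The term $b^{k-1}$ in Theorem~\ref{thm1} is caused by the requirement that a block begin with a nonzero digit.
If this requirement is dropped, the number of summands is at most linear in $k$.
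For $b = k = 2$ this variant was treated in \cite{MNRS}.

\begin{corollary}
Every multiple $N \geq b^{4k^4}$ of $E$ is a sum of $k+1$ numbers of the form $a \, c(m)$, where $m \geq 1$ and $0 \leq a < b^m$.
\end{corollary}

\begin{proof}
Choose $n$ with $b^{k(n-1)} \leq N < b^{kn}$.
Then $n \geq n_0$, so $n$ is $k$-good.
Apply Lemma~\ref{lem:round}, with $I_j$ the set of integers in $[0, (b^{\ell_j}-1)/2]$.
We obtain $N = A \, c(n) + R$, where $A \in \mathbb{Z}$, the number $R$ is a sum of $k$ numbers of the required form, and
$$ 0 \leq R \leq \frac12 \sum_{1 \leq \ell < n} b^{k\ell} < b^{k(n-1)} \leq N . $$
Hence $0 < A \, c(n) \leq b^{kn} - 1$, and so $0 < A < b^n$.
\end{proof}

\begin{remark}
The table below lists some values given by Theorem~\ref{thm1}, with $E$ in parentheses.
In particular, seven binary cubes suffice for all large integers, and six do not.
\begin{table}[H]
\begin{center}
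\begin{tabular}{c|rrr}
$k$ & $G_2(k)$ & $G_3(k)$ & $G_{10}(k)$ \\
\hline
2 & 4 (1) & 5 (2) & 12 (1) \\
3 & 7 (1) & 12 (1) & 103 (3) \\
4 & 12 (1) & 31 (4) & 1004 (1) \\
5 & 21 (1) & 86 (1) & 10005 (1) \\
6 & 38 (3) & 249 (2) & 100006 (3)
\end{tabular}
\end{center}
\end{table}
\end{remark}

\section{Proof of Theorem~\ref{thm2}}

\begin{proof}
Let $n \geq n_0$, so that $n$ is $k$-good by Proposition~\ref{prop:key}.
We have $w - 1 \geq \frac{9}{10}$ and $w \leq b^{k-1} \leq b^{k(n-1)-1}$.
So Lemma~\ref{lem:interval} shows that every multiple of $E$ in $((w-1)b^{kn}, w b^{kn}]$ is a sum of at most $w+k$ powers.

A proportion $1 - k b^{-k} + o(1)$ of these multiples satisfy \eqref{window}.
Among those that do, a proportion at least $1 - \delta - o(1)$ need $w+k$ summands, by Lemma~\ref{lem:lower}.
\end{proof}

\section{Proof of Theorem~\ref{thm3}}

In this section $b = 2$ and $k = 3$, so $c(m) = 1 + 2^m + 4^m$ and $E = 1$.
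By allowing one more block length than in Proposition~\ref{prop:key}, we can start at a much smaller value of $n$.

\begin{lemma}
For binary cubes, every integer $n \geq 9$ is $4$-good.
\label{lem:cubes}
\end{lemma}

\begin{proof}
We use the block lengths $\ell_j = n - j$ for $1 \leq j \leq 4$.
The condition on the greatest common divisor holds by Lemma~\ref{lem:gcd}.
Put $x := 2^n$.
There is an integer $t \geq 0$ such that $x = 512(1+3t)$ if $n$ is odd, and $x = 1024(1+3t)$ if $n$ is even.

For a vector $(v_0, \ldots, v_4)$ and $0 \leq i \leq 2$, put $y_i := \sum_{0 \leq j \leq 4} 2^{-ij} v_j$.
Then
$$ \sum_{0 \leq j \leq 4} v_j \, c(n-j) = y_0 + y_1 x + y_2 x^2 . $$
This vanishes whenever there are numbers $\rho$ and $\sigma$ with
\begin{equation}
y_0 = \rho x, \qquad y_1 = \sigma x - \rho, \qquad y_2 = -\sigma .
\label{carries}
\end{equation}
Each row of the following table satisfies \eqref{carries}.
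For each row, this amounts to three identities between linear polynomials in $t$.
\begin{equation*}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|rrrrr|cc}
n & v_0 & v_1 & v_2 & v_3 & v_4 & \rho & \sigma \\
\hline
\text{any} & 1 & -7 & 14 & -8 & 0 & 0 & 0 \\
\text{any} & 1 & -6 & 7 & 6 & -8 & 0 & 0 \\
\hline
\text{odd} & -16-50t & 67+214t & -11-52t & -5-16t & -3 & \frac{1}{16} & \frac{7}{256} \\
\text{odd} & -12-32t & 41+96t & 26+128t & 5 & 4 & \frac{1}{8} & \frac{1}{32} \\
\hline
\text{even} & -19-56t & 74+216t & 8+32t & -2 & 3 & \frac{1}{16} & \frac{5}{256} \\
\text{even} & 21+68t & -111-364t & 96+328t & 45+160t & 13 & \frac{1}{16} & -\frac{1}{256}
\end{array}
\end{equation*}
Take the first two rows together with the two rows that match the parity of $n$.
The first two are linearly independent and have $y_0 = y_1 = y_2 = 0$.
The other two have linearly independent pairs $(\rho, \sigma)$, and hence linearly independent triples $(y_0, y_1, y_2)$.
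So the four vectors are linearly independent.

It remains to check \eqref{short}.
The sums of the absolute values in the columns $v_1, \ldots, v_4$, and the bounds that they must not exceed, are as follows.
\begin{equation*}
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|cccc}
 & j = 1 & j = 2 & j = 3 & j = 4 \\
\hline
\text{$n$ odd, sum} & 121+310t & 58+180t & 24+16t & 15 \\
\text{$n$ odd, $2^{n-j-1}$} & 128+384t & 64+192t & 32+96t & 16+48t \\
\hline
\text{$n$ even, sum} & 198+580t & 125+360t & 61+160t & 24 \\
\text{$n$ even, $2^{n-j-1}$} & 256+768t & 128+384t & 64+192t & 32+96t
\end{array}
\end{equation*}
All eight inequalities hold for $t \geq 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Given $N \geq 2^{27}$, choose $n \geq 9$ such that $x = 2^n$ satisfies $\frac{9}{10} x^3 \leq N < \frac{72}{10} x^3$.
By Lemmas~\ref{lem:interval} and~\ref{lem:cubes}, for $1 \leq w \leq 5$ every integer in $[\frac{9}{10} x^3, w x^3]$ is a sum of at most $w+4$ binary cubes.

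If $N \leq 5x^3$, take $w = 5$.
Otherwise, subtract from $N$ the binary cube
$$ 2^n c(n+1) = 4x^3 + 2x^2 + x . $$
Since $2x^2 + x < \frac{1}{10} x^3$, the difference lies in $[\frac{9}{10} x^3, 4x^3]$.
It is therefore a sum of at most eight binary cubes.
\end{proof}

Kane, Sanna, and Shallit report a computation \cite[Conjecture~16 and Remark~17]{KSS} showing that exactly $4921$ natural numbers up to $2^{27}$ are not sums of at most nine binary cubes, and that none of them exceeds $147615$.
We have not repeated this computation, and we use it only here.
Combined with Theorem~\ref{thm3}, it proves their conjecture.

\begin{corollary}
Every integer $N > 147615$ is a sum of at most nine binary cubes, and exactly $4921$ natural numbers are not.
\label{cor:nine}
\end{corollary}

\section{Final remarks}

A second conjecture \cite[Conjecture~18]{KSS} asserts that, in base $2$, a sum of $k$ powers with $k$ given consecutive block lengths determines its summands.
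It was proposed as a route to better bounds for $G_2(k)$.
Our proof does not use it, and we do not settle it.

Nor have we tried to optimize the threshold $b^{4k^4}$ in Theorem~\ref{thm1}.
For binary squares the largest exception is $686$ \cite{MNRS}, which leads to the following question.

\begin{problem}
Let $N_b(k)$ be the largest multiple of $E$ that is not a sum of at most $b^{k-1}+k$ powers.
How fast does $\log_b N_b(k)$ grow with $k$?
What is the largest integer that is not a sum of at most seven binary cubes?
\end{problem}

\end{document}
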